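# A Short Convergence Proof for the Iterative Dual Active Set Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Hager's convergence theorem for the iterative Dual Active Set Algorithm. Suppose the Lagrangian is twice continuously differentiable, concave in the multiplier, and uniformly strongly convex in the primal variable. If some iterate has a compact dual level set, then the later iterates stay in that set and their limit points maximize the dual function. The proof rests on a single lower bound, obtained by completing a square.

## 1 Introduction

The Dual Active Set Algorithm (DASA) of [6, 7] maximizes a dual function through a sequence of relaxations, each of which enforces only some of the primal bounds. In [8], Hager introduces an iterative version whose subproblems are solved approximately. His main result, [8, Theorem 3.1], states that for a $C^2$ Lagrangian, concave in the multiplier and uniformly strongly convex in the primal variable, the iterates remain in a compact level set once they generate one, and their limit points are optimal. Other forms of the method are developed for linear programs in [4] and for projection onto a polyhedron in [9]. We know of no other published proof of this theorem.

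In this paper, we prove the same theorem by a shorter route. The proof in [8] has eight steps. It shows that the primal minimizer is Lipschitz continuous in the multiplier, and uses a theorem of Clarke [2] to transfer this property to the gradients of all the relaxed dual functions. It then confines an ascent step to the set where these estimates hold, and sums the resulting increases. The classical principle of spacer steps [1, 15] could shorten the last part, but one would still have to prove that every relaxation is continuously differentiable.

We never estimate how the primal minimizer moves. Instead we hold it fixed, together with the multipliers of its bounds, and complete a square. This gives an explicit lower bound whose formula does not involve the active set (Lemma 3.1). The one inequality shows that the dual functions are differentiable, that deleting constraints loses nothing, and that limit points are stationary. Apart from calculus, we use only the first-order optimality conditions for bound constraints.

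Several ingredients have precedents. The completion of the square is the one behind Polyak's inequality for strongly convex functions [13]. Passing to the limit in a tangent bound is the standard argument for majorization methods; see [14, Theorem 1]. The closest bound we know is Mairal's saddle point surrogate [12, Section 2.2], which also freezes the inner optimizer, but assumes global Lipschitz constants and a fixed inner feasible set. Related bounds for dual functions appear in [5], and related merit functions for minimax problems in [10, 11]. The monotonicity of the subiterations and the boundedness of the primal minimizers are steps IV and I of [8], and both are proved again below.

## 2 DASA with inexact subproblems

The problem to be solved is

$$\max_{\boldsymbol\lambda\in\mathbf R^m}\ \min_{\mathbf x\ge\mathbf 0}\ \mathcal L(\boldsymbol\lambda,\mathbf x). \tag{2.1}$$

Throughout, $\mathcal L:\mathbf R^m\times\mathbf R^n\to\mathbf R$ is twice continuously differentiable and concave in $\boldsymbol\lambda$, and there is an $\alpha>0$ such that

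$$\big(\nabla_x\mathcal L(\boldsymbol\lambda,\mathbf y)-\nabla_x\mathcal L(\boldsymbol\lambda,\mathbf x)\big)\cdot(\mathbf y-\mathbf x)\ge\alpha\|\mathbf y-\mathbf x\|^2 \tag{2.2}$$

for all $\boldsymbol\lambda$, $\mathbf x$, and $\mathbf y$. Integrating along the segment from $\mathbf x$ to $\mathbf y$ gives the usual equivalent form

$$\mathcal L(\boldsymbol\lambda,\mathbf y)\ge\mathcal L(\boldsymbol\lambda,\mathbf x)+\nabla_x\mathcal L(\boldsymbol\lambda,\mathbf x)\cdot(\mathbf y-\mathbf x)+\frac\alpha2\|\mathbf y-\mathbf x\|^2. \tag{2.3}$$

For $B\subset\{1,\dots,n\}$, write $\mathbf x_B=(x_i)_{i\in B}$ and set

$$\mathcal L_B(\boldsymbol\lambda)=\min_{\mathbf x_B\ge\mathbf 0}\mathcal L(\boldsymbol\lambda,\mathbf x),\qquad \mathcal L_B^0(\boldsymbol\lambda)=\min_{\mathbf x_B=\mathbf 0}\mathcal L(\boldsymbol\lambda,\mathbf x).$$

By (2.3), the first minimum is attained at a unique point $\mathbf x(\boldsymbol\lambda,B)$. When $B=\{1,\dots,n\}$, we omit $B$ and obtain the dual function $\mathcal L(\boldsymbol\lambda)$ and its minimizer $\mathbf x(\boldsymbol\lambda)$. Clearly $\mathcal L_B(\boldsymbol\lambda)\le\mathcal L(\boldsymbol\lambda)$.

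If $\mathbf x=\mathbf x(\boldsymbol\mu,B)$ and $\mathbf p=\nabla_x\mathcal L(\boldsymbol\mu,\mathbf x)$, the first-order optimality conditions read

$$\mathbf p\ge\mathbf 0,\qquad p_i>0\ \Longrightarrow\ i\in B\ \text{ and }\ x_i=0. \tag{2.4}$$

In particular, $\mathbf p\cdot\mathbf x=0$.

Given $\boldsymbol\lambda_0$ and $\theta\in(0,1)$, iteration $k$ of the algorithm in [8] proceeds as follows. The gradients that appear in it are shown to exist in Section 3.

**Iterative Dual Active Set Algorithm**

- **Convergence test:** Terminate if $\|\nabla\mathcal L(\boldsymbol\lambda_k)\|$ is within tolerance.
- **Dual initialization:** Put $j=0$, $\boldsymbol\nu_0=\boldsymbol\lambda_k$, and $B_0=\{i:x_i(\boldsymbol\lambda_k)=0\}$.
- **Dual subiteration:** For $j=0$, let $\boldsymbol\nu_1$ maximize $\mathcal L_{B_0}$ on the ray $\{\boldsymbol\lambda_k+s\nabla\mathcal L(\boldsymbol\lambda_k):s\ge0\}$. For $j>0$, pick $\boldsymbol\omega_j$ with $\mathcal L^0_{B_j}(\boldsymbol\omega_j)\ge\mathcal L^0_{B_j}(\boldsymbol\nu_j)$, and let $\boldsymbol\nu_{j+1}$ maximize $\mathcal L_{B_j}$ on the segment $[\boldsymbol\nu_j,\boldsymbol\omega_j]$.
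- **Constraint deletion:** With $\mathbf y=\mathbf x(\boldsymbol\nu_{j+1},B_j)$, put
$$B_{j+1}=\{i\in B_j: y_i=0,\ (\nabla_x\mathcal L(\boldsymbol\nu_{j+1},\mathbf y))_i>0\}.$$
- **Stopping criterion:** If $\|\nabla\mathcal L_{B_j}(\boldsymbol\nu_{j+1})\|\le\theta\|\nabla\mathcal L(\boldsymbol\nu_{j+1})\|$, put $\boldsymbol\lambda_{k+1}=\boldsymbol\nu_{j+1}$ and begin iteration $k+1$. If not, perform subiteration $j+1$.

## 3 Convergence of the iterates

Define

$$\mathcal M(\boldsymbol\lambda;\boldsymbol\mu,\mathbf x)=\mathcal L(\boldsymbol\lambda,\mathbf x)-\frac1{2\alpha}\|\nabla_x\mathcal L(\boldsymbol\lambda,\mathbf x)-\nabla_x\mathcal L(\boldsymbol\mu,\mathbf x)\|^2.$$

This function is jointly continuous in its three arguments. For fixed $\boldsymbol\mu$ and $\mathbf x$, the subtracted term is $O(\|\boldsymbol\lambda-\boldsymbol\mu\|^2)$ as $\boldsymbol\lambda\to\boldsymbol\mu$. Hence *$\mathcal M(\cdot\,;\boldsymbol\mu,\mathbf x)$ and $\mathcal L(\cdot,\mathbf x)$ have the same value and the same gradient at $\boldsymbol\mu$.*

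**Lemma 3.1** *Let $\mathbf x=\mathbf x(\boldsymbol\mu,B)$ and $\mathbf p=\nabla_x\mathcal L(\boldsymbol\mu,\mathbf x)$. If the index set $C$ contains every $i$ with $p_i>0$, then*

$$\mathcal L_C(\boldsymbol\lambda)\ge\mathcal M(\boldsymbol\lambda;\boldsymbol\mu,\mathbf x)\quad\text{for all }\boldsymbol\lambda\in\mathbf R^m.$$

**Proof** Put $\mathbf r=\nabla_x\mathcal L(\boldsymbol\lambda,\mathbf x)-\mathbf p$. If $\mathbf y_C\ge\mathbf 0$, then $\mathbf p\cdot(\mathbf y-\mathbf x)=\mathbf p\cdot\mathbf y\ge0$ by (2.4). Dropping this term from (2.3) and completing the square, we get

$$\mathcal L(\boldsymbol\lambda,\mathbf y)\ge\mathcal L(\boldsymbol\lambda,\mathbf x)+\mathbf r\cdot(\mathbf y-\mathbf x)+\frac\alpha2\|\mathbf y-\mathbf x\|^2\ge\mathcal L(\boldsymbol\lambda,\mathbf x)-\frac{\|\mathbf r\|^2}{2\alpha}.\qquad\square$$

The choice $C=B$ is allowed by (2.4), and it gives $\mathcal M(\cdot\,;\boldsymbol\mu,\mathbf x)\le\mathcal L_B\le\mathcal L(\cdot,\mathbf x)$. The two outer functions are tangent at $\boldsymbol\mu$. Thus $\mathcal L_B$ is differentiable, hence continuous, and we recover the formula of Danskin [3]:

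$$\nabla\mathcal L_B(\boldsymbol\mu)=\nabla_\lambda\mathcal L(\boldsymbol\mu,\mathbf x(\boldsymbol\mu,B)). \tag{3.1}$$

**Theorem 3.2** (Hager [8, Theorem 3.1]) *Let $\mathcal L(\boldsymbol\lambda,\mathbf x)$ be twice continuously differentiable, concave in $\boldsymbol\lambda$, and uniformly strongly convex in $\mathbf x$. Suppose that $\mathcal S=\{\boldsymbol\lambda:\mathcal L(\boldsymbol\lambda)\ge\mathcal L(\boldsymbol\lambda_{k_0})\}$ is compact for some iterate $\boldsymbol\lambda_{k_0}$ of the iterative DASA. Then $\boldsymbol\lambda_k\in\mathcal S$ for all $k\ge k_0$, and the limit of any convergent subsequence of the iterates solves* (2.1).

**Proof** Write $\mathbf x_k=\mathbf x(\boldsymbol\lambda_k)$ and $\mathbf g_k=\nabla\mathcal L(\boldsymbol\lambda_k)=\nabla_\lambda\mathcal L(\boldsymbol\lambda_k,\mathbf x_k)$. There are two steps.

I. *Ascent*: The line search in subiteration $j$ includes $\boldsymbol\nu_j$, so $\mathcal L_{B_j}(\boldsymbol\nu_{j+1})\ge\mathcal L_{B_j}(\boldsymbol\nu_j)$. By (2.4), Lemma 3.1 applies with $\boldsymbol\lambda=\boldsymbol\mu=\boldsymbol\nu_{j+1}$, $B=B_j$, and $C=B_{j+1}$. It gives $\mathcal L_{B_{j+1}}(\boldsymbol\nu_{j+1})\ge\mathcal L_{B_j}(\boldsymbol\nu_{j+1})$. Therefore

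$$\mathcal L(\boldsymbol\nu_j)\ge\mathcal L_{B_j}(\boldsymbol\nu_j)\ge\mathcal L_{B_0}(\boldsymbol\nu_1)\quad\text{for all }j\ge1. \tag{3.2}$$

Now $\boldsymbol\lambda_{k+1}$ is one of these $\boldsymbol\nu_j$, and $\boldsymbol\nu_1$ maximizes $\mathcal L_{B_0}$ on the ray. By (2.4), the lemma also applies with $\boldsymbol\mu=\boldsymbol\lambda_k$, $\mathbf x=\mathbf x_k$, and $C=B_0$. Hence

$$\mathcal L(\boldsymbol\lambda_{k+1})\ge\mathcal L_{B_0}(\boldsymbol\nu_1)\ge\mathcal M(\boldsymbol\lambda_k+s\mathbf g_k;\boldsymbol\lambda_k,\mathbf x_k)\quad\text{for all }s\ge0. \tag{3.3}$$

At $s=0$ the right side is $\mathcal L(\boldsymbol\lambda_k)$. So the dual values are nondecreasing, and $\boldsymbol\lambda_k\in\mathcal S$ for $k\ge k_0$.

II. *Passage to the limit*: Let $\boldsymbol\lambda_k\to\boldsymbol\lambda^*$ along a subsequence. Since $\nabla_x\mathcal L(\boldsymbol\lambda_k,\mathbf x_k)\cdot\mathbf x_k=0$, inequality (2.2) with $\mathbf x=\mathbf x_k$ and $\mathbf y=\mathbf 0$ gives

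$$\alpha\|\mathbf x_k\|\le\|\nabla_x\mathcal L(\boldsymbol\lambda_k,\mathbf 0)\|. \tag{3.4}$$

Along a further subsequence, then, $\mathbf x_k\to\mathbf x^*\ge\mathbf 0$ and $\mathbf g_k\to\mathbf g^*=\nabla_\lambda\mathcal L(\boldsymbol\lambda^*,\mathbf x^*)$. By continuity and monotonicity, the whole sequence $\mathcal L(\boldsymbol\lambda_k)=\mathcal L(\boldsymbol\lambda_k,\mathbf x_k)$ converges to $\mathcal L(\boldsymbol\lambda^*)=\mathcal L(\boldsymbol\lambda^*,\mathbf x^*)$. For each fixed $s\ge0$, the limit of (3.3) is

$$\mathcal M(\boldsymbol\lambda^*+s\mathbf g^*;\boldsymbol\lambda^*,\mathbf x^*)\le\mathcal L(\boldsymbol\lambda^*,\mathbf x^*).$$

At $s=0$ equality holds and the left side has derivative $\|\mathbf g^*\|^2$. This forces $\mathbf g^*=\mathbf 0$, so $\boldsymbol\lambda^*$ maximizes the concave function $\mathcal L(\cdot,\mathbf x^*)$. For every $\boldsymbol\lambda$, we conclude that

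$$\mathcal L(\boldsymbol\lambda)\le\mathcal L(\boldsymbol\lambda,\mathbf x^*)\le\mathcal L(\boldsymbol\lambda^*,\mathbf x^*)=\mathcal L(\boldsymbol\lambda^*).\qquad\square$$

The two steps did not use compactness. Its role is to ensure that limit points exist and that the search along the ray has a solution. Indeed, for $k\ge k_0$, the points of the ray where $\mathcal L_{B_0}\ge\mathcal L(\boldsymbol\lambda_k)$ form a closed subset of $\mathcal S$, and this subset contains $\boldsymbol\lambda_k$ by the lemma.

For completeness, we also consider runs with finitely many iterates $\boldsymbol\lambda_k$. Concavity of the Lagrangian and (3.1) give

$$\mathcal L(\boldsymbol\lambda)\le\mathcal L(\boldsymbol\lambda,\mathbf x(\boldsymbol\nu))\le\mathcal L(\boldsymbol\nu)+\nabla\mathcal L(\boldsymbol\nu)\cdot(\boldsymbol\lambda-\boldsymbol\nu) \tag{3.5}$$

for all $\boldsymbol\lambda$ and $\boldsymbol\nu$. Thus a run that terminates with zero tolerance ends at a solution.

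Suppose instead that the subiteration never stops for some $k\ge k_0$. The $\boldsymbol\nu_j$ lie in $\mathcal S$ by step I. In [8] the inner method is assumed to satisfy $\nabla\mathcal L_{B_j}(\boldsymbol\nu_j)\to\mathbf 0$. The nested sets $B_j$ are eventually constant, so under this assumption the failure of the stopping criterion implies $\nabla\mathcal L(\boldsymbol\nu_j)\to\mathbf 0$. By (3.5), every limit point of the $\boldsymbol\nu_j$ then solves (2.1).

## 4 Ascent estimates and proximal LPs

The proof in [8] also yields a quantitative increase at each iteration. We did not need this estimate, but it can be read off from (3.3).

Under the hypotheses of Theorem 3.2, the vectors $\mathbf x_k$ and $\mathbf g_k$ are bounded, by (3.4). Let $H\ge1$ bound the norm of the Hessian of the Lagrangian on a ball containing all the points $(\boldsymbol\lambda_k+s\mathbf g_k,\mathbf x_k)$ with $0\le s\le1$, and put $c=H+H^2/\alpha$. By Taylor's theorem, the right side of (3.3) is at least $\mathcal L(\boldsymbol\lambda_k)+(s-cs^2/2)\|\mathbf g_k\|^2$ for $0\le s\le1$. Taking $s=1/c$ gives

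$$\mathcal L(\boldsymbol\lambda_{k+1})\ge\mathcal L(\boldsymbol\lambda_k)+\frac1{2c}\|\nabla\mathcal L(\boldsymbol\lambda_k)\|^2. \tag{4.1}$$

The constant is explicit for the proximal Lagrangian that [8] associates with a linear program:

$$\mathcal L(\boldsymbol\lambda,\mathbf x)=\mathbf c\cdot\mathbf x+\boldsymbol\lambda\cdot(\mathbf b-\mathbf A\mathbf x)+\frac\epsilon2\|\mathbf x-\bar{\mathbf x}\|^2-\frac\delta2\|\boldsymbol\lambda-\bar{\boldsymbol\lambda}\|^2,$$

where $\epsilon,\delta>0$ and the shifts $\bar{\mathbf x}$ and $\bar{\boldsymbol\lambda}$ are fixed. Here $\alpha=\epsilon$, and the dual level sets are compact because $\mathcal L(\boldsymbol\lambda)\le\mathcal L(\boldsymbol\lambda,\mathbf 0)\to-\infty$ as $\|\boldsymbol\lambda\|\to\infty$. The right side of (3.3) is exactly

$$\mathcal L(\boldsymbol\lambda_k)+s\|\mathbf g_k\|^2-\frac{s^2}2\Big(\delta\|\mathbf g_k\|^2+\frac1\epsilon\|\mathbf A^{\mathsf T}\mathbf g_k\|^2\Big),$$

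so (4.1) holds with $c=\delta+\|\mathbf A\|^2/\epsilon$.
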